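\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}^2}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\PE}{\mathrm{PE}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1}.}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Optimal Truncation Rates for Forecasting Locally Stationary Functional Time Series}
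\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Curves are usually forecast from their first $p$ basis scores. Consider locally stationary series whose $k$th score is of order $k^{-(d_1+1)}$ and whose standardized scores have lag-$h$ covariances of order $h^{-\tau}$. Cui and Zhou stated that truncation then changes the optimal mean squared prediction error by $\bigO(p^{-(d_1+1)})$. We show that without a further condition no rate holds, even for a single well-conditioned stationary Gaussian series. When the kernels of the best predictor are bounded in $\LL$, uniformly in the lag and the sample size, we find the exact worst-case exponent for every $\tau>1$. It has phase transitions at $\tau=3/2$, $\tau=2.10\ldots$ and $\tau=3$. In this class the rate $p^{-(d_1+1)}$ is valid and unimprovable for $\tau>3$, it fails for $\tau<3$, and no polynomial rate holds for $\tau\le3/2$. We also find the exact order when the covariances are in addition uniformly positive definite.
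\end{abstract}

\section{Introduction}\label{intro}
Dimension reduction is the first step of most procedures for forecasting a functional time series. Each curve is expanded in an orthonormal basis, the first $p$ scores are kept, and a multivariate method is applied to them (\cite{HU07,Aue15,KKW17}). If the curves are smooth, the discarded scores have little variance. It does not follow that they have little predictive value, because a predictor may amplify them or add them up over many lags.

The aim of this article is to determine how much truncation can cost. Our starting point is the forecasting theory of Cui and Zhou \cite{CZ23} for locally stationary functional time series. In their setting the $k$th score is of order $k^{-(d_1+1)}$, and the covariances of the standardized scores decay like $h^{-\tau}$ in the lag $h$, where $\tau>1$. Their Theorem 2 compares the best predictor of the truncated series with the best predictor of the full series among those with continuous kernels. It states that the two mean squared errors differ by $\bigO(p^{-(d_1+1)})$. No model and no lower bound on the spectrum is assumed, and the optimality results for their double-sieve forecast rest on this theorem. We ask whether the exponent $d_1+1$ can be improved, and whether it is really free of $\tau$.

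Some control of the size of the kernels is indispensable. In Theorem \ref{thm_slow} we construct a stationary Gaussian series that meets the conditions of \cite{CZ23} and whose truncation error decays as slowly as one likes. Theorems 2--4 of that paper therefore need an additional hypothesis. We adopt a mild one, namely that the $\LL$ norms of the kernels are bounded uniformly in the lag and the sample size. The kernels need not decay with the lag, so over-differenced series, for instance, are allowed.

Our main contribution is the exact worst-case exponent for this class. Theorem \ref{thm_main} shows that it equals $(d_1+1)\rho(\tau)$, where
\begin{equation}\label{rho}
\rho(\tau)=\begin{cases}
0,&1<\tau\le 3/2,\\[2pt]
\dfrac{2(2\tau-3)(\tau-1)}{4\tau^2-3\tau+3},&3/2<\tau\le\tau_*,\\[10pt]
\dfrac{2(\tau-2)}{\tau-1},&\tau_*<\tau<3,\\[8pt]
1,&\tau\ge3,
\end{cases}
\end{equation}
and $\tau_*=2.10\ldots$ is the real root of $2\tau^3-4\tau^2+\tau-3$. Hence for $\tau>3$ the rate of \cite{CZ23} holds in this class and cannot be improved. For $\tau<3$ it fails, even among stationary series, whose exact exponent is $(d_1+1)(2-3/\tau)$ when $3/2<\tau<5/2$ (Theorem \ref{thm_stat}). If uniform positive definiteness is assumed as well, the exact order is $p^{-(d_1+1)(2-1/\tau)}+p^{-(2d_1+1)}$ (Theorem \ref{thm_pd}).

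The proofs reduce truncation, in the worst case, to observing the past with white noise of size $p^{-(d_1+1)}$. For the upper bounds we show that a ridge predictor is concentrated on a limited range of lags. For the lower bounds we build chains of series in which each member is needed to remove a disturbance from the preceding one. Every link has small covariances, yet the chain forces the best predictor to reach far into the past.

Earlier bounds on the cost of dimension reduction concern stationary models of finite order. Building on the functional auto-regressive theory of Bosq \cite{Bosq00}, Aue et al. \cite{Aue15} bounded the error of principal component forecasts through the tails of the eigenvalues and of the auto-regressive operators. Klepsch et al. \cite{KKW17} treated functional ARMA models, and Kargin and Onatski \cite{KO08} chose the retained directions by their predictive value. Recently, Mas and Roche \cite{MR26} obtained minimax prediction rates for the functional AR(1) model. For scalar locally stationary series, auto-regressive prediction was studied in \cite{RS18,DZ23}, and Cui et al. \cite{CDZ26} used truncated functional AR approximations for specification testing. To our knowledge, no matching upper and lower bounds for the truncation error were available when the order of the predictor is unrestricted.

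Several of our tools are borrowed. Prediction from a noisy past is a classical topic, which also appears in the study of fading channels (\cite{LW06}). Lemma \ref{lem_ims} is a version of the IMS localization formula for Schr\"odinger operators (\cite{CFKS87}). The idea of flattening the coefficients of a power of a Blaschke factor by a weight that vanishes at $\pm1$ is taken from Szehr and Zarouf \cite{SZ17}; we need it uniformly as the zero approaches the circle. Theorem \ref{thm_pd} uses the operator-valued form of Jaffard's lemma (\cite{Jaf90,Bas97,KB25}).

The paper proceeds as follows. Section \ref{sec_2} introduces the framework and states the theorems. Section \ref{sec_3} presents the reduction to noisy prediction and the least favourable series. Additional results, technical proofs and auxiliary lemmas are collected in the Appendix.

\section{Truncation error for locally stationary functional time series}\label{sec_2}
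We write $|\cdot|_{\LL}$ for the norm of $\LL=\LL([0,1])$, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. We fix $\tau>1$, $K\ge1$ and an integer $d_1\ge1$, and put
$$a=d_1+1.$$
Let $\{\alpha_k\}_{k\ge1}$ be a pre-determined orthonormal basis of $\LL$ whose members are $a$ times continuously differentiable, such as the Fourier or Legendre basis. For use in examples, we fix numbers $0<\bar f_k\le2^{-k}$ with $\sum_k\bar f_k\max_{l\le a}\sup_u|\alpha_k^{(l)}(u)|<\infty$. The letter $C$ stands for positive constants that may depend on $\tau$, $K$, $d_1$ and on fixed exponents, but not on $n$, $p$ or the series. Results of \cite{CZ23} are numbered as in its arXiv version of July 2023.

\subsection{Locally stationary series and their truncation}
Let $Y_1,\dots,Y_{n+1}$ be centered random functions in $\LL$, and let $t_i=i/(n+1)$. We begin with the conditions of \cite{CZ23}, written with an explicit constant.

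\begin{assumption}[Local stationarity]\label{ass_ls}
There is a function $\gamma(t,u,v,h)$, Lipschitz in $t\in[0,1]$ with constant $K$, which for each $t$ is the autocovariance of a stationary functional time series and satisfies
$$|\Cov(Y_i(u),Y_j(v))-\gamma(t_i,u,v,i-j)|\le K(|i-j|+1)/n\quad\text{for all }i,j,u,v.$$
\end{assumption}

We call the series stationary if $\gamma$ is free of $t$ and the left side vanishes. Define the scores $r_{i,k}=\int_0^1Y_i(u)\alpha_k(u)\dee u$, their average variances $f_k^2=\iiint\gamma(t,u,v,0)\alpha_k(u)\alpha_k(v)\dee u\dee v\dee t$, and the standardized scores $\bm x_i=(r_{i,k}/f_k)_{k\ge1}$. Let $\bm\Gamma(t,h)$ be the matrix with entries $\iint\gamma(t,u,v,h)\alpha_k(u)\alpha_l(v)\dee u\dee v/(f_kf_l)$. Infinite matrices act on $\ell^2$.

\begin{assumption}[Smoothness]\label{ass_sm}
The curves are almost surely $d_1$ times continuously differentiable, and $0<f_k\le Kk^{-a}$.
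\end{assumption}

\begin{assumption}[Short memory]\label{ass_mem}
For all $t,h,i,j$,
$$\|\bm\Gamma(t,h)\|\le K(1+|h|)^{-\tau},\qquad\|\Cov(\bm x_i,\bm x_j)\|\le K(1+|i-j|)^{-\tau}.$$
\end{assumption}

\begin{assumption}[Uniform positive definiteness]\label{ass_pd}
The covariance matrix of $(\bm x_1,\dots,\bm x_{n+1})$ is bounded below by $K^{-1}$ times the identity.
\end{assumption}

The first inequality in Assumption \ref{ass_mem} is Assumption 4 of \cite{CZ23}. The second is used in the proofs there, for example in that of Lemma 6, and we make it explicit. Uniform positive definiteness is required in Theorems 3 and 4 of \cite{CZ23} but not in Theorem 2. We impose it only where we say so.

A best continuous linear predictor is a forecast
\begin{equation}\label{best}
\widehat Y_{n+1}(u)=\sum_{j=1}^n\int_0^1g_{n,j}(u,v)Y_{n+1-j}(v)\dee v
\end{equation}
that minimizes $\EE|Y_{n+1}-\widehat Y_{n+1}|_{\LL}^2$ over continuous kernels. Let $Y_i^{(p)}=\sum_{k\le p}r_{i,k}\alpha_k$, and let $\widehat Y_{n+1}^{(p)}$ be the best linear predictor of $Y_{n+1}^{(p)}$ from $Y_1^{(p)},\dots,Y_n^{(p)}$. With $\PE_{n+1}=Y_{n+1}-\widehat Y_{n+1}$ and $\PE_{n+1}^{(p)}=Y_{n+1}^{(p)}-\widehat Y_{n+1}^{(p)}$, the truncation error is
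$$\Delta_{n,p}=\EE|\PE_{n+1}^{(p)}|_{\LL}^2-\EE|\PE_{n+1}|_{\LL}^2 .$$
Theorem 2 of \cite{CZ23} asserts that $\Delta_{n,p}=\bigO(p^{-a})$.

\subsection{Arbitrarily slow convergence}
Our first result shows that continuity of the kernels gives no rate.

\begin{theorem}\label{thm_slow}
Let $\kappa_p\to0$. There is a stationary Gaussian series $\{Y_i\}_{i\in\mathbb Z}$ with the following properties.
\begin{enumerate}[(i)]
\item We have $\|\bm\Gamma(t,h)\|=4^{-|h|}$, and Assumptions \ref{ass_ls}--\ref{ass_pd} hold for every $n$ and every $\tau>1$, with $K=K(\tau,d_1)$.
\item For every $n$ the best continuous linear predictor exists, and its kernels have rank one.
\item For all large $p$ and all $n\ge p$, we have $\Delta_{n,p}\ge\kappa_p$. Moreover, every forecast based on $Y_1^{(p)},\dots,Y_n^{(p)}$ has mean squared error at least $\EE|\PE_{n+1}|_{\LL}^2+\kappa_p$.
\end{enumerate}
\end{theorem}

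The standardized scores of this series are linear processes with geometrically decaying coefficients, so the physical dependence condition of \cite{CZ23} also holds. The choice $\kappa_p=1/\log(p+1)$ therefore contradicts Theorems 2--4 of that paper as stated. The difficulty lies in the proof of Theorem 2 there, where the size and summability of the kernels $g_{n,j}$ are treated as uniform in $n$. The functional AR approximation in Theorem 1 of \cite{CZ23} is not affected by this example.

\subsection{Optimal rates for bounded kernels}
From now on we control the size of each kernel, but we do not ask for summability.

\begin{assumption}[Bounded kernels]\label{ass_ker}
The best continuous linear predictor \eqref{best} exists, and its kernels can be chosen so that $\iint g_{n,j}^2(u,v)\dee u\dee v\le K^2$ for $1\le j\le n$.
\end{assumption}

Let $\WW(p)$ be the supremum of $|\Delta_{n,p}|$ over all $n\ge1$ and all series satisfying Assumptions \ref{ass_ls}--\ref{ass_mem} and \ref{ass_ker}. Let $\WW_{\rm st}(p)$ be the supremum over the stationary ones among them, and $\WW_{\rm pd}(p)$ the supremum over those that also satisfy Assumption \ref{ass_pd}. The following is our main result.

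\begin{theorem}\label{thm_main}
Let $\rho(\tau)$ be given by \eqref{rho}.
\begin{enumerate}[(i)]
\item For every $K$ and $p\ge2$, we have $\WW(p)\le Cp^{-a\rho(\tau)}$ if $\tau\ne3$, and $\WW(p)\le Cp^{-a}\sqrt{\log p}$ if $\tau=3$.
\item If $\tau\ge3$ and $K\ge K_0(\tau,d_1)$, then $\WW(p)\ge\WW_{\rm st}(p)\ge p^{-a}/2$ for all large $p$.
\item If $1<\tau<3$, $\rho>\rho(\tau)$ and $K\ge K_0(\tau,d_1,\rho)$, then $\WW(p)\ge p^{-a\rho}/C$ for all large $p$.
\end{enumerate}
\end{theorem}

Thus $\rho(\tau)$ is the supremum of the numbers $\rho$ such that $\WW(p)=\bigO(p^{-a\rho})$ for every $K$. For example, $\rho(2)=2/13$ and $\rho(5/2)=2/3$. The series that give the lower bounds are Gaussian and depend on $p$. Their sample sizes can be taken to satisfy $p=n^{\beta_1+o(1)}$ with $0<\beta_1\le1/2$, so they lie in the polynomial regime considered in \cite{CZ23}.

The series in part (iii) make use of the remainder that Assumption \ref{ass_ls} allows. The next theorem shows that the thresholds $3/2$ and $3$ do not come from this remainder.

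\begin{theorem}\label{thm_stat}
If $3/2<\tau<5/2$, then $\WW_{\rm st}(p)\le Cp^{-a(2-3/\tau)}$ for every $K$. If $1<\tau<3$, $\rho>\max\{2-3/\tau,0\}$ and $K\ge K_0(\tau,d_1,\rho)$, then $\WW_{\rm st}(p)\ge p^{-a\rho}/C$ for all large $p$.
\end{theorem}

At $\tau=2$ the exponent is $a/2$ for stationary series and $2a/13$ for locally stationary ones. Local stationarity therefore has a polynomial price, although nothing is being estimated. Finally, we turn to the well-conditioned case.

\begin{theorem}\label{thm_pd}
For every $\tau>1$ and $K\ge K_0(\tau,d_1)$, as $p\to\infty$,
$$\WW_{\rm pd}(p)\asymp p^{-a(2-1/\tau)}+p^{-(2a-1)}.$$
\end{theorem}

This rate is faster than $p^{-a}$ for every $\tau>1$, and its exponent tends to $a$ as $\tau\downarrow1$.

\begin{remark}
Three refinements are not settled here. We do not know whether the logarithm at $\tau=3$ is needed. For $\tau<3$, Theorems \ref{thm_main} and \ref{thm_stat} identify exponents but not orders up to constants. For $5/2<\tau<3$, the exponent of the stationary subclass is only shown to lie between $a\rho(\tau)$ and $a(2-3/\tau)$.
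\end{remark}

\section{Truncation and prediction from a noisy past}\label{sec_3}
We index observations by their lag, writing $Y[j]=Y_{n+1-j}$ for $0\le j\le n$, and similarly for other series. We set $Y[j]=0$ for $j>n$.

\subsection{Upper bounds through ridge prediction}
Let $R_{jk}$ be the integral operator with kernel $\Cov(Y[j](u),Y[k](v))$. A \emph{filter} is a sequence $B=(B_j)_{j\ge0}$ of operators on $\LL$ such that $B_0$ is a multiple of the identity $I$ and $\|B\|_2^2:=\sum_{j\ge1}\|B_j\|_{\HS}^2<\infty$. It is \emph{monic} if $B_0=I$. For two filters put
$$\langle B,D\rangle=\sum_{j\ge1}\tr(B_jD_j^*),\qquad Q(B,D)=\sum_{j,k\ge0}\tr(B_jR_{jk}D_k^*).$$
Then $Q(B):=Q(B,B)=\EE|\sum_jB_jY[j]|_{\LL}^2$.

Let $A$ be the monic filter in which $A_j$ has kernel $-g_{n,j}$ for $1\le j\le n$ and vanishes for $j>n$. Continuous kernels are dense among square integrable ones, so $A$ minimizes $Q$ over all monic filters. Consequently,
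\begin{equation}\label{orth}
Q(A,D)=0\ \text{ if }D_0=0,\qquad Q(B)-Q(A)=Q(B-A)\ \text{ if $B$ is monic}.
\end{equation}
Define
$$\Lambda(\epsilon)=\min_{B\text{ monic}}\big\{Q(B-A)+\epsilon^2\|B\|_2^2\big\}.$$
This is the increase in the best linear prediction error when independent noise of variance $\epsilon^2$ is added to every past score.

\begin{proposition}\label{prop_red}
Under Assumptions \ref{ass_ls}--\ref{ass_mem} and \ref{ass_ker}, we have $-Cp^{1-2a}\le\Delta_{n,p}\le C\Lambda(p^{-a})$.
\end{proposition}

In particular, the choice $B=A$ gives $\Delta_{n,p}=\bigO(p^{-(2d_1+1)})$ whenever the kernels are square summable uniformly in $n$. For kernels that are only bounded we have the following estimates.

\begin{proposition}\label{prop_up}
Suppose that Assumptions \ref{ass_ls}--\ref{ass_mem} and \ref{ass_ker} hold, and let $0<\epsilon\le1$.
\begin{enumerate}[(a)]
\item For every $\tau>1$, we have $\Lambda(\epsilon)\le K^2n\epsilon^2$.
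\item If $\tau>2$, then $\Lambda(\epsilon)\le C\epsilon^2J$. Here $J=\epsilon^{-2/(\tau-1)}$ for $\tau<3$, $J=\epsilon^{-1}\sqrt{\log(\ee/\epsilon)}$ for $\tau=3$, and $J=\epsilon^{-1}$ for $\tau>3$.
\item If $3/2<\tau<5/2$, then $\Lambda(\epsilon)\le C\big(\epsilon^2+n^{-(\tau-1)/(\tau+1)}\big)^{1-3/(2\tau)}$. For stationary series the term involving $n$ can be omitted.
\end{enumerate}
\end{proposition}

\subsection{Least favourable series}
The reduction in Proposition \ref{prop_red} can be reversed. We contaminate the retained scores with a small noise and let the discarded scores record that noise.

\begin{definition}\label{def_reg}
A centered Gaussian array $X[0],\dots,X[n]$ in $\mathbb R^m$ is \emph{$K_1$-regular} if the following hold.
\begin{enumerate}[(i)]
\item The coefficient matrices of the best predictor of $X[0]$ from $X[1],\dots,X[n]$ can be chosen with norms at most $K_1$.
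\item There is a stationary autocovariance $\Gamma_X$ with $\|\Gamma_X(h)\|\le K_1(1+|h|)^{-\tau}$ for all $h$, such that for all $j,k$ and $h=k-j$,
$$\|\Cov(X[j],X[k])-\Gamma_X(h)\|\le K_1\min\{(1+|h|)^{-\tau},(1+|h|)/n\}.$$
\end{enumerate}
\end{definition}

Let $Z$ be a standard Gaussian white noise in $\mathbb R^m$, independent of $X$. We denote by $\Lambda_X(\epsilon)$ the increase in the mean squared error of predicting $X[0]$ when the observations $X[j]$, $1\le j\le n$, are replaced by $X[j]+\epsilon Z[j]$.

\begin{proposition}\label{prop_emb}
Let $X$ be a $K_1$-regular array in $\mathbb R^m$, let $p\ge2m$ and put $\epsilon=p^{-a}$. There is a Gaussian functional series that satisfies Assumptions \ref{ass_ls}--\ref{ass_mem} and \ref{ass_ker}, with $K$ depending only on $K_1$, $m$, $d_1$ and the basis, and for which
$$\Delta_{n,p}\ge\Lambda_X(\epsilon)-m\epsilon^2-4^{-p}.$$
It is stationary if $X$ is stationary with autocovariance $\Gamma_X$.
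\end{proposition}

\begin{example}[An over-differenced series]\label{ex_unit}
Let $X_i=e_i-e_{i-1}$ with independent standard normal $e_i$. The best predictor of $X[0]$ is $-\sum_{j=1}^n(1-\frac j{n+1})X[j]$, and its error variance is $1+\frac1{n+1}$. Hence $X$ is $2^\tau$-regular. The innovation variance $s$ of $X+\epsilon Z$ is the larger root of $s+1/s=2+\epsilon^2$, so $s\ge1+\epsilon$. It follows that
$$\Lambda_X(\epsilon)\ge\epsilon-\epsilon^2-\frac1{n+1}.$$
\end{example}

In this example a gain of $1/L$ in prediction error is collected from about $L$ lags. It is lost once the noise accumulated over these lags, which has variance about $\epsilon^2L$, reaches $1/L$. A gain of $1/L$ that needs $L^\nu$ lags is lost already at $\epsilon^2=L^{-1-\nu}$, and this leads to $\rho=2/(1+\nu)$. The next two propositions make $\nu$ as large as possible. Their constants do not depend on $L$.

\begin{proposition}\label{prop_casc}
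Let $1<\tau<3$, and let $\nu_0>1$ satisfy $(2\tau-3)\nu_0<3$. There are constants $m$ and $C$ with the following property. For every real $L\ge2$ there is a centered stationary Gaussian series $X$ in $\mathbb R^m$, with continuous and nonsingular spectral density, such that with $N_0=L^{\nu_0}$ and $\eta^2=1/(LN_0)$:
\begin{enumerate}[(i)]
\item $\|\Cov(X_{i+h},X_i)\|\le C(1+|h|)^{-\tau}$;
\item the best predictor of $X_i$ from its infinite past is $\sum_{j\ge1}G_jX_{i-j}$, where $\|G_j\|\le C\ee^{-j/(CN_0)}$;
\item replacing the infinite past of $X$ by that of $X+\eta Z$ increases the mean squared error of predicting $X_i$ by at least $1/(CL)$.
\end{enumerate}
\end{proposition}

Beyond lag $n^{1/(\tau+1)}$ the remainder in Assumption \ref{ass_ls} is larger than the covariances themselves, so stationarity is no longer a constraint there. This allows the construction to be extended.

\begin{proposition}\label{prop_relay}
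Let $1<\tau<3$, and let $\nu>1$ satisfy
\begin{equation}\label{nu}
(\tau-2)\nu<1,\qquad(2\tau-3)(\tau-1)\nu<2\tau(\tau+1).
\end{equation}
There are constants $m'$, $K_1$ and $C$ such that, for every large real $L$, there is a $K_1$-regular array $X^*$ in $\mathbb R^{m'}$ with $n=L^{\nu+o(1)}$ and $\Lambda_{X^*}(L^{-(1+\nu)/2})\ge1/(CL)$.
\end{proposition}

The two inequalities in \eqref{nu} give the two middle branches of \eqref{rho}. They impose the same bound on $\nu$ at $\tau=\tau_*$.

\appendix
\section{Additional results}
Let $F$ be the operator with $F\alpha_k=f_k\alpha_k$. It is Hilbert--Schmidt, and $R_{jk}=F\Cov(\bm x[j],\bm x[k])F$ for $j,k\le n$. Let $R^0_{jk}=R^0(k-j)$ be the operator with kernel $\gamma(1,u,v,k-j)$. Define $Q^0$ as $Q$, with $R^0$ in place of $R$. For a filter $B$ we write $|B_j|=\|B_j\|_{\HS}$ for $j\ge1$, and $|B_0|=\|B_0\|$. Assumptions \ref{ass_sm} and \ref{ass_mem} give
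\begin{equation}\label{decay}
\|R_{jk}\|_{\HS}\le C(1+|j-k|)^{-\tau},\qquad|\tr(B_jR_{jk}D_k^*)|\le C|B_j||D_k|(1+|j-k|)^{-\tau},
\end{equation}
and the same bounds for $R^0$. Since $\tau>1$, they also give
\begin{equation}\label{bessel}
Q(D)\le C\sum_{j\ge1}\|D_jF\|_{\HS}^2\qquad\text{if }D_0=0.
\end{equation}

\begin{lemma}\label{lem_ims}
Let $B$ be the monic minimizer of $Q(B)+\epsilon^2\|B\|_2^2$. Then
\begin{equation}\label{normal}
Q(B,D)+\epsilon^2\langle B,D\rangle=0\qquad\text{if }D_0=0.
\end{equation}
For every bounded real sequence $w$ with $w_0=0$,
\begin{equation}\label{ims}
\epsilon^2\sum_jw_j^2|B_j|^2\le\frac12\Big|\sum_{j,k\ge0}(w_j-w_k)^2\tr(B_jR_{jk}B_k^*)\Big|.
\end{equation}
The same statements hold with $Q^0,R^0$ in place of $Q,R$.
\end{lemma}

\noindent\textit{Proof}: Equation \eqref{normal} is the first order condition. Write $wB=(w_jB_j)_{j\ge0}$. Since $\tr(B_jR_{jk}B_k^*)$ is symmetric in $j$ and $k$,
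$$Q(wB)+\epsilon^2\|wB\|_2^2=Q(B,w^2B)+\epsilon^2\langle B,w^2B\rangle-\frac12\sum_{j,k}(w_j-w_k)^2\tr(B_jR_{jk}B_k^*).$$
The first two terms on the right cancel by \eqref{normal}, and $Q(wB)\ge0$. \done

\medskip
For a stationary covariance the ridge filter whitens the noisy series. This bounds its transfer function pointwise and yields a sharper tail estimate.

\begin{lemma}\label{lem_tail}
Let $1<\tau<5/2$ and $0<\eta\le1$. Let $B$ be the monic minimizer of $Q^0(B)+\eta^2\|B\|_2^2$. Then for all $J\ge1$,
$$\sigma(J):=\Big(\sum_{j>J}|B_j|^2\Big)^{1/2}\le C\eta^{-3}J^{1/2-\tau}.$$
\end{lemma}

\noindent\textit{Proof}: Comparison with the filter $(I,0,0,\dots)$ gives $Q^0(B)+\eta^2\|B\|_2^2\le C$. Put
$$\mathcal B(\omega)=\sum_{j\ge0}B_j\ee^{\ii j\omega},\qquad\mathcal G(\omega)=\eta^2I+\sum_{h\in\mathbb Z}R^0(h)\ee^{\ii h\omega}\ge\eta^2I .$$
By \eqref{normal}, the Fourier coefficients of $\mathcal B\mathcal G$ with positive index vanish. The same is true of $\mathcal B^*$, and hence of the integrable function $\mathcal B\mathcal G\mathcal B^*$. This function is self-adjoint, so it equals its mean almost everywhere. The mean has norm at most $Q^0(B)+\eta^2(1+\|B\|_2^2)\le C$. Therefore
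\begin{equation}\label{sup}
\|\mathcal B(\omega)\|\le C/\eta\quad\text{for almost all }\omega.
\end{equation}

Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Write $\varphi(y)=\int\ee^{\ii sy}\widehat\varphi(s)\dee s$, where $\widehat\varphi$ decays rapidly. Set $w_j=1-\varphi(j/(2J))$ and $v_j=1-\varphi(j/J)$. If $w_j\ne w_k$, then $\max\{j,k\}>2J$, and so $v_j+v_k-v_jv_k=1$. By symmetry, the double sum in \eqref{ims} equals
\begin{equation}\label{sum}
\sum_{j,k}(w_j-w_k)^2(2-v_j)v_k\tr\big(B_jR^0(k-j)B_k^*\big).
\end{equation}
Moreover,
$$(w_j-w_k)^2=\iint\ee^{\ii(s+s')k/(2J)}\,m_{s,s'}(k-j)\,\widehat\varphi(s)\widehat\varphi(s')\dee s\dee s',$$
where $m_{s,s'}(h)=(1-\ee^{-\ii sh/(2J)})(1-\ee^{-\ii s'h/(2J)})$. We have $|m_{s,s'}(h)|\le4(1+|s|)(1+|s'|)\min\{1,h^2/J^2\}$. Since $\tau<5/2$, it follows from \eqref{decay} that
$$\Big(\sum_h|m_{s,s'}(h)|^2\|R^0(h)\|_{\HS}^2\Big)^{1/2}\le C(1+|s|)(1+|s'|)J^{1/2-\tau}.$$
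The sequence $((2-v_j)B_j)_j$ has Fourier series $\mathcal B(\omega)+\int\mathcal B(\omega+s/J)\widehat\varphi(s)\dee s$, whose operator norm is at most $C/\eta$ by \eqref{sup}. Parseval's identity now gives
$$\Big(\sum_k\Big\|\sum_j(2-v_j)B_j\,m_{s,s'}(k-j)R^0(k-j)\Big\|_{\HS}^2\Big)^{1/2}\le\frac C\eta(1+|s|)(1+|s'|)J^{1/2-\tau}.$$
Apply the Cauchy--Schwarz inequality in $k$, recall that $v_k=0$ for $k\le J$, and integrate over $s$ and $s'$. This bounds the absolute value of \eqref{sum} by $C\eta^{-1}J^{1/2-\tau}\sigma(J)$. By Lemma \ref{lem_ims},
$$\eta^2\sigma(4J)^2\le C\eta^{-1}J^{1/2-\tau}\sigma(J).$$
In terms of $q(J)=\eta^3J^{\tau-1/2}\sigma(J)$, this says that $q(4J)^2\le Cq(J)$. Since $q(1)\le\eta^3\|B\|_2\le C$, induction gives $q(4^l)\le C$ for all $l\ge0$. The lemma follows because $\sigma$ is non-increasing. \done

\medskip
The last lemma supplies causal filters that are concentrated on a frequency band of width $1/L$ and spread their energy evenly over about $LM$ lags. For real $L\ge2$ put
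\begin{equation}\label{blaschke}
\lambda=1-\frac1L,\qquad\Theta(z)=\frac{z-\lambda}{1-\lambda z},\qquad\chi(z)=\frac{(1-\Theta(z)^2)^2}4.
\end{equation}
On the circle $z=\ee^{\ii\omega}$ we write $\Theta=\ee^{\ii\vartheta(\omega)}$. Direct calculation gives
\begin{equation}\label{phase}
\chi=-\Theta^2\sin^2\vartheta,\qquad\vartheta'=\frac{1-\lambda^2}{|1-\lambda z|^2}=\frac{|1+\lambda\Theta|^2}{1-\lambda^2},\qquad\sin\vartheta=\vartheta'\sin\omega .
\end{equation}

\begin{lemma}\label{lem_flat}
For integers $k,M\ge1$, the Taylor coefficients $c_j$ of $\chi^k\Theta^M$ satisfy
$$|c_j|\le\frac{C_k}{L\sqrt M}\,\ee^{-j/(9LM)},$$
where $C_k$ depends only on $k$.
\end{lemma}

\noindent\textit{Proof}: By \eqref{phase},
$$2\pi|c_j|=\Big|\int_{-\pi}^{\pi}\sin^{2k}\vartheta(\omega)\,\ee^{\ii(M+2k)\vartheta(\omega)-\ii j\omega}\dee\omega\Big|,\qquad\vartheta''=-\frac{2\lambda}{1-\lambda^2}\,\vartheta'\sin\vartheta.$$
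Since $|1+\lambda\Theta|\ge|\sin\vartheta|$ and $1-\lambda^2\le2/L$, we get $|\vartheta''|\ge L^2|\sin\vartheta|^3/4$. For $l\ge0$, the set where $2^{-l-1}<|\sin\vartheta|\le2^{-l}$ is a union of four arcs on which the amplitude is monotone. By Lemma \ref{lem_vdc}, it contributes at most $C4^{-kl}(ML^28^{-l})^{-1/2}\le C2^{-l/2}/(L\sqrt M)$ to the integral. Summing over $l$ proves the claim for $j\le18LM$.

Next consider the circle $|z|=1+1/(2L)$. There $1-\lambda|z|\ge1/(2L)$, so $\Theta=-\lambda+(1-\lambda^2)z/(1-\lambda z)$ satisfies $|\Theta|\le6$. Also $1+\Theta=L^{-1}(1+z)/(1-\lambda z)$. Hence $|\chi|^k\le C_kL^{-2}|1-\lambda z|^{-2}$, and the mean of this bound over the circle is at most $C_k/L$. Cauchy's formula gives $|c_j|\le C_kL^{-1}6^M\ee^{-j/(3L)}$. For $j\ge18LM$ this is at most $C_kL^{-1}\ee^{-2M}\ee^{-j/(9L)}$, which suffices. \done

\section{Technical proofs of main results}
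The propositions of Section \ref{sec_3} are proved in Section \ref{sec_b2}, independently of the theorems.

\subsection{Proof of the results in Section \ref{sec_2}}

\pf{Theorem \ref{thm_slow}}
Choose integers $2\le k_1<k_2<\cdots$ such that $\kappa_p+4^{-p}\le\bar f_1^2\,16^{-j-1}$ for all $p\ge k_j$. With independent standard normal variables $e_{i,k}$, let
$$x_{i,1}=\sqrt{14/15}\,e_{i,1}+\sum_{j\ge1}4^{-j}e_{i-j,k_j},\qquad x_{i,k}=e_{i,k}\ \ (k\ge2),\qquad Y_i=\sum_k\bar f_kx_{i,k}\alpha_k.$$
Because the $k_j$ are distinct, $x_{i,1}$ and $x_{i',1}$ involve disjoint sets of noise variables when $i\ne i'$. Hence $f_k=\bar f_k$ and $\bm\Gamma(t,0)=I$, while for $h\ne0$ the matrix $\bm\Gamma(t,h)$ has a single nonzero entry, equal to $4^{-|h|}$. The covariance matrix in Assumption \ref{ass_pd} is therefore bounded below by $1-2\sum_{h\ge1}4^{-h}=1/3$. The paths are smooth by the choice of $\bar f_k$. This proves (i).

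The same disjointness shows that
$$\EE(Y_{n+1}\mid Y_1,\dots,Y_n)=\bar f_1\alpha_1\sum_{j=1}^n4^{-j}x_{n+1-j,k_j},$$
which proves (ii). Conditioning on the truncated curves instead removes exactly the terms with $k_j>p$. Thus
$$\Delta_{n,p}=\bar f_1^2\sum_{j\le n:\ k_j>p}16^{-j}-\sum_{k>p}\bar f_k^2.$$
Suppose that $k_j\le p<k_{j+1}$ and $n\ge p$. Then $n\ge j+1$, and so $\Delta_{n,p}\ge\bar f_1^216^{-j-1}-4^{-p}\ge\kappa_p$. Finally, $\widehat Y_{n+1}^{(p)}$ is a conditional expectation by Gaussianity. Any forecast based on the truncated curves therefore has mean squared error at least $\EE|\PE_{n+1}^{(p)}|_{\LL}^2$. \done

\pf{Theorem \ref{thm_main}}
Put $\epsilon=p^{-a}$. For $1<\tau<3$, let $\nu_*\in(1,\infty]$ be the supremum of the numbers $\nu$ that satisfy \eqref{nu}. By the definition of $\tau_*$,
$$\nu_*=\infty\ \ (\tau\le\tfrac32),\qquad\nu_*=\frac{2\tau(\tau+1)}{(2\tau-3)(\tau-1)}\ \ (\tfrac32<\tau\le\tau_*),\qquad\nu_*=\frac1{\tau-2}\ \ (\tau_*<\tau<3).$$
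In each case $\rho(\tau)=2/(1+\nu_*)$.

(i) Since $2a-1\ge a$, Proposition \ref{prop_red} reduces the claim to a bound for $\Lambda(\epsilon)$. For $\tau\le3/2$ we use $\Lambda(\epsilon)\le\EE|Y[0]|_{\LL}^2\le C$. For $\tau>\tau_*$ we use Proposition \ref{prop_up}(b). For $3/2<\tau\le\tau_*$, parts (a) and (c) give
$$\Lambda(\epsilon)\le C\epsilon^{2-3/\tau}+C\min\{n\epsilon^2,n^{-1/\nu_*}\}\le C\epsilon^{2-3/\tau}+C\epsilon^{2/(1+\nu_*)}.$$
The last term dominates, because $\nu_*\ge3/(2\tau-3)$.

(ii) Apply Proposition \ref{prop_emb} to Example \ref{ex_unit} with $n=4p^a$. This gives $\Delta_{n,p}\ge\frac34\epsilon-2\epsilon^2-4^{-p}$.

(iii) Choose $\nu\in(1,\nu_*)$ with $2/(1+\nu)\le\rho$, and let $L=\epsilon^{-2/(1+\nu)}$. Propositions \ref{prop_emb} and \ref{prop_relay} give a series with $\Delta_{n,p}\ge\epsilon^{2/(1+\nu)}/C-m'\epsilon^2-4^{-p}$. The first term dominates for large $p$. \done

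\pf{Theorem \ref{thm_stat}}
The upper bound follows from Propositions \ref{prop_red} and \ref{prop_up}(c). For the lower bound, choose $\nu_0>1$ with $(2\tau-3)\nu_0<3$ and $2/(1+\nu_0)\le\rho$. Take the series $X$ of Proposition \ref{prop_casc} with $L=p^{2a/(1+\nu_0)}$, so that $\eta=p^{-a}$.

As $n\to\infty$ with $L$ fixed, the best predictor from $n$ observations converges in mean square to the best predictor from the infinite past. The spectral density is bounded below, so the coefficients converge in $\ell^2$ to $(G_j)$. Hence for $n\ge n_0(L)$ the array is $K_1$-regular with $K_1$ free of $L$, and $\Lambda_X(\eta)\ge1/(2CL)$. Proposition \ref{prop_emb} completes the proof. \done

\pf{Theorem \ref{thm_pd}}
Put $\epsilon=p^{-a}$ and $J=\lfloor\epsilon^{-1/\tau}\rfloor$. Extend the block matrix $(\Cov(\bm x[j],\bm x[k]))_{1\le j,k\le n}$ to $\mathbb Z\times\mathbb Z$ by the identity. By Lemma \ref{lem_jaf}, the blocks of its inverse satisfy $\|\bm\Omega_{jk}\|\le C(1+|j-k|)^{-\tau}$. The Yule--Walker coefficients $\bm\Phi_j=\sum_{k=1}^n\Cov(\bm x[0],\bm x[k])\bm\Omega_{kj}$ therefore obey $\|\bm\Phi_j\|\le Cj^{-\tau}$.

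Under Assumption \ref{ass_pd}, the square summable coefficients of a linear combination of standardized scores are unique. Hence $A_jF=-F\bm\Phi_j$, and $\|A_jF\|_{\HS}\le Cj^{-\tau}$. Let $B_j=A_j$ for $j\le J$, and $B_j=0$ otherwise. By \eqref{bessel},
$$\Lambda(\epsilon)\le CJ^{1-2\tau}+K^2J\epsilon^2\le C\epsilon^{2-1/\tau}.$$
Proposition \ref{prop_red} now gives the upper bound.

For the lower bound, let $e_{i,k}$ be independent standard normal variables. First take $r_{i,k}=k^{-a}e_{i,k}$ for $k\le2p$, and $r_{i,k}=\bar f_ke_{i,k}$ otherwise. Both predictors vanish, so $|\Delta_{n,p}|\ge p^{1-2a}/C$. Next take $n\ge J$ and
$$r_{i,1}=e_{i,1}+\epsilon\sum_{j=1}^Je_{i-j,p+1},\qquad r_{i,p+1}=\epsilon e_{i,p+1},\qquad r_{i,k}=\bar f_ke_{i,k}\ \text{ otherwise}.$$
The standardized covariances are at most $C\epsilon\le CJ^{-\tau}$ at lags $1\le|h|\le J$, and they vanish at larger lags. Since $\epsilon J\to0$, Assumptions \ref{ass_ls}--\ref{ass_pd} hold for large $p$. The best predictor is $\alpha_1\sum_{j\le J}r_{n+1-j,p+1}$, so Assumption \ref{ass_ker} holds too.

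This predictor explains variance $\epsilon^2J$. After truncation, only the past of the first score is informative. Its covariance matrix is at least the identity. Its covariance vector with $r_{n+1,1}$ has at most $J$ nonzero entries, each at most $\epsilon^2J$. It therefore explains variance at most $J(\epsilon^2J)^2=o(\epsilon^2J)$. We conclude that $\Delta_{n,p}\ge(1-o(1))\epsilon^2J-\epsilon^2-4^{-p}\ge\epsilon^{2-1/\tau}/C$. \done

\subsection{Proof of the results in Section \ref{sec_3}}\label{sec_b2}

\pf{Proposition \ref{prop_red}}
The forecast $\widehat Y_{n+1}^{(p)}$ is of the form \eqref{best}. Hence
$$\EE|\PE_{n+1}|_{\LL}^2\le\EE|\PE_{n+1}^{(p)}|_{\LL}^2+\sum_{k>p}\EE r_{n+1,k}^2,$$
and the last sum is at most $Cp^{1-2a}$.

For the other inequality, let $P$ be the projection onto the span of $\alpha_1,\dots,\alpha_p$. Given a monic filter $B$, put $D_0=0$ and $D_j=B_j(I-P)$ for $j\ge1$. The forecast $-P\sum_{j\ge1}B_jPY[j]$ uses only the truncated curves, so $\EE|\PE_{n+1}^{(p)}|_{\LL}^2\le Q(B-D)$. By \eqref{orth}, \eqref{bessel} and $\|(I-P)F\|\le Kp^{-a}$,
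$$\Delta_{n,p}\le Q(B-D-A)\le2Q(B-A)+2Q(D)\le2Q(B-A)+Cp^{-2a}\|B\|_2^2.$$
It remains to minimize over $B$. \done

\pf{Proposition \ref{prop_up}}
Part (a) follows by taking $B=A$.

(b) Let $B$ attain $\Lambda(\epsilon)$, and note that $B_j=0$ for $j>n$. Fix $\beta$ with $1/2<\beta<\min\{1,(\tau-1)/2\}$, and put $w_j=(1+\min\{j,n\}/J)^\beta-1$. With $h=|j-k|$ we have $|w_j-w_k|\le\min\{h/J,(h/J)^\beta\}$. By the choice of $J$,
$$\sum_{h\ge1}\min\{h/J,(h/J)^\beta\}^2h^{-\tau}\le J^{-2}\sum_{h\le J}h^{2-\tau}+CJ^{1-\tau}\le C\epsilon^2.$$
Lemma \ref{lem_ims}, \eqref{decay} and the inequality $2|B_j||B_k|\le|B_j|^2+|B_k|^2$ now give $\sum_jw_j^2|B_j|^2\le C(1+\|B\|_2^2)$. Since $\beta>1/2$, the Cauchy--Schwarz inequality yields
$$\sum_{j\ge1}|B_j|\le\Big(\sum_{j\ge1}(1+j/J)^{-2\beta}\Big)^{1/2}\Big(\sum_{j\ge1}(1+w_j)^2|B_j|^2\Big)^{1/2}\le C\sqrt{J(1+\|B\|_2^2)}.$$
Taking $D=B-A$ in \eqref{normal} and using \eqref{orth}, we find $\Lambda(\epsilon)=\epsilon^2\langle B,A\rangle\le K\epsilon^2\sum_{j\ge1}|B_j|$. Thus $y=\Lambda(\epsilon)/\epsilon^2$, which is at least $\|B\|_2^2$, satisfies $y\le C\sqrt{J(1+y)}$. Hence $y\le CJ$.

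(c) Assumption \ref{ass_ls} and \eqref{decay} imply
$$\|R_{jk}-R^0_{jk}\|_{\HS}\le C\min\{(1+j+k)/n,\ (1+|j-k|)^{-\tau}\}.$$
This also holds when $\max\{j,k\}>n$, since the first entry of the minimum then exceeds one. Put $n_*=n^{1/(\tau+1)}$. Using $1+j+k\le(1+|j-k|)+2j$ and summing over $k$, we obtain, for some $C_1\ge1$,
$$\mu_j:=\sum_{k\ge0}\|R_{jk}-R^0_{jk}\|_{\HS}\le C_1\big\{n_*^{1-\tau}+(j/n)^{1-1/\tau}\big\}=C_1n_*^{1-\tau}\big\{1+(j/n_*)^{1-1/\tau}\big\}.$$
Let $\eta^2=4\epsilon^2+4C_1n_*^{1-\tau}$ and $N=\eta^{-3/\tau}$. Then $N\le n_*^{3(\tau-1)/(2\tau)}\le n_*$, and therefore
\begin{equation}\label{mu}
\mu_j\le\tfrac12\eta^2\max\{1,j/N\}^{1-1/\tau}.
\end{equation}
Since $\Lambda(\epsilon)\le C$, we may assume that $\eta\le1$.

Let $B$ be the filter of Lemma \ref{lem_tail}. On the block $2^lN<j\le2^{l+1}N$, that lemma gives $\sum|B_j|^2\le CN2^{l(1-2\tau)}$, and hence $\sum|B_j|\le CN2^{l(1-\tau)}$. As $\tau+1/\tau>2$, summation over $l\ge0$ yields
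\begin{equation}\label{tailsum}
\sum_{j>N}(j/N)^{1-1/\tau}\big(|B_j|+|B_j|^2\big)\le CN.
\end{equation}
By \eqref{orth} we have $Q(B-A)=Q(B,B-A)$. We combine this with \eqref{normal} for $Q^0$, and then use \eqref{mu} and \eqref{tailsum}:
\begin{align*}
Q(B-A)+\eta^2\|B\|_2^2&=\eta^2\langle B,A\rangle+(Q-Q^0)(B,B-A)\\
&\le K\eta^2\sum_{j\ge1}|B_j|+\sum_{j\ge0}\mu_j\big(|B_j|^2+K|B_j|\big)\\
&\le\eta^2\sum_{1\le j\le N}\big(\tfrac12|B_j|^2+2K|B_j|\big)+C\eta^2N\\
&\le\tfrac34\eta^2\|B\|_2^2+C\eta^2N.
\end{align*}
Because $\epsilon^2\le\eta^2/4$, this gives $\Lambda(\epsilon)\le C\eta^2N=C\eta^{2-3/\tau}$, as claimed.

Now let the series be stationary, and put $N=\epsilon^{-3/\tau}$. If $n\le4N$, the claim follows from (a). Otherwise let $B$ be the filter of Lemma \ref{lem_tail} with $\eta=\epsilon$, and let $w$ be the cutoff in its proof with $J=N$. The identity in the proof of Lemma \ref{lem_ims} and the bound for \eqref{sum} give
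$$Q^0(wB)\le C\epsilon^{-1}N^{1/2-\tau}\sigma(N)\le C\epsilon^2N.$$
By \eqref{normal}, \eqref{tailsum} and $2Q^0(B,A)\le Q^0(B)+Q^0(A)$,
$$Q^0(B)-Q^0(A)+\epsilon^2\|B\|_2^2\le\epsilon^2\big(2\langle B,A\rangle-\|B\|_2^2\big)\le\epsilon^2\sum_{j\ge1}\big(2K|B_j|-|B_j|^2\big)\le C\epsilon^2N.$$
By \eqref{normal}, replacing $B$ with $B'=B-wB$ increases the left side by $Q^0(wB)+\epsilon^2\|wB\|_2^2\le C\epsilon^2N$. Both $B'$ and $A$ are supported on $[0,n]$, where $Q^0$ and $Q$ agree. Hence $\Lambda(\epsilon)\le C\epsilon^2N=C\epsilon^{2-3/\tau}$. \done

\pf{Proposition \ref{prop_emb}}
Let $Z$ and $\zeta$ be standard Gaussian white noises in $\mathbb R^m$, independent of each other and of $X$. Set
$$(r_{i,k})_{k=1}^m=X_i+\epsilon Z_i+\zeta_i,\qquad(r_{i,k})_{k=m+1}^{2m}=\zeta_i,\qquad(r_{i,k})_{k=p+1}^{p+m}=\epsilon Z_i.$$
Let every other score be an independent Gaussian white noise with standard deviation $\bar f_k$. Define $\gamma$, free of $t$, by replacing the covariances of $X$ with $\Gamma_X$.

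The difference between the true covariance and $\gamma$ involves only the bounded functions $\alpha_1,\dots,\alpha_m$, so Assumption \ref{ass_ls} holds. We have $1\le f_k\le C$ for $k\le2m$, and $f_k=\epsilon\le2^ak^{-a}$ for $p<k\le p+m$. This gives Assumption \ref{ass_sm}. After standardization, these $3m$ scores are a bounded linear image of $(X_i,Z_i,\zeta_i)$, which gives Assumption \ref{ass_mem}. The vector $X_i$ is the first group of scores minus the other two, and the only predictable part of $Y[0]$ comes from $X[0]$. Hence Assumption \ref{ass_ker} follows from Definition \ref{def_reg}(i).

The truncated curves reveal $X_i+\epsilon Z_i$ together with variables independent of $(X,Z)$. Thus $\Delta_{n,p}=\Lambda_X(\epsilon)-\sum_{k>p}f_k^2$, and the claim follows. \done

\pf{Proposition \ref{prop_casc}}
\emph{Construction.} The hypotheses imply that $\tau-3+(\tau-3/2)_+(\nu_0-1)<0$, where $y_+=\max\{y,0\}$. Choose an integer $S$ so large that
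\begin{equation}\label{S}
\tau-3+(\tau-3/2)_+(\nu_0-1)+\frac{\nu_0-1}{2S}<0.
\end{equation}
With the notation \eqref{blaschke}, put for $0\le s\le S$
$$M_s=\lceil L^{s(\nu_0-1)/S}\rceil,\qquad\delta_s=\frac1{L\sqrt{M_s}},\qquad u_s(z)=z\chi(z)\Theta(z)^{M_s}.$$
Note that $\delta_0=1/L$ and $\delta_S\le\eta$. Let $e^{(0)},\dots,e^{(S)}$ be independent standard Gaussian white noises, and let $z$ act as the backshift. We define $X$ in dimension $m=S+1$ by
\begin{align*}
X^{(0)}&=(1-\lambda z)e^{(0)}+\delta_0u_1(z)e^{(1)},\\
X^{(s)}&=\delta_s\big\{e^{(s)}+u_{s+1}(z)e^{(s+1)}\big\},\qquad1\le s<S,\\
X^{(S)}&=\delta_Se^{(S)}.
\end{align*}
The transfer matrix $\mathcal H(z)$ is triangular. It is analytic and invertible on the closed unit disc, so the spectral density $\mathcal H\mathcal H^*$ is continuous and nonsingular. Here spectral densities are normalized so that standard white noise has density one.

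\emph{Proof of (i).} On the unit circle $|u_s|=|\chi|$. Apart from bounded trigonometric polynomials of degree at most one, the diagonal of $\mathcal H\mathcal H^*$ consists of terms $\delta_s^2|\chi|^2=\delta_s^2|\chi\Theta|^2$. By Lemma \ref{lem_flat} with $k=M=1$, their $h$th Fourier coefficients are at most
$$CL^{-3}\ee^{-|h|/(9L)}\le CL^{\tau-3}(1+|h|)^{-\tau}.$$
The nonzero off-diagonal entries are $\delta_{s-1}\delta_su_s$ and their conjugates. By Lemma \ref{lem_flat}, the $h$th coefficient of such an entry, multiplied by $(1+|h|)^\tau$, is at most
$$C\delta_{s-1}\delta_s^2(LM_s)^\tau=CL^{\tau-3}M_s^{\tau-3/2}(M_s/M_{s-1})^{1/2}.$$
This is bounded by \eqref{S}.

\emph{Proof of (ii).} We have $I-\sum_jG_jz^j=\mathcal H(0)\mathcal H(z)^{-1}$, with $\mathcal H(0)={\rm diag}(1,\delta_1,\dots,\delta_S)$. The diagonal entries of this triangular matrix are $(1-\lambda z)^{-1},1,\dots,1$. For $s<t$, its $(s,t)$ entry is
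$$\pm\,\delta_s\,u_{s+1}\cdots u_t/\delta_t,$$
with an extra factor $(1-\lambda z)^{-1}$ when $s=0$. Now $u_{s+1}\cdots u_t=z^k\chi^k\Theta^M$, where $k\le S$ and $M_t\le M\le SM_t$. By Lemma \ref{lem_flat}, the coefficients of $u_{s+1}\cdots u_t/\delta_t$ are at most $C\ee^{-j/(9LM)}$. The coefficients of $\delta_0/(1-\lambda z)$ are at most $L^{-1}\ee^{-j/L}$, and convolution with them preserves this bound up to a constant. Since $LM\le2SN_0$, part (ii) follows.

\emph{Proof of (iii).} Noise cannot decrease the prediction error of any coordinate, so it suffices to treat $X^{(0)}$. Without noise its error variance is one. To bound its error with noise from below, we give the forecaster more information. We reveal the exact past of $X^{(0)}$, and the entire two-sided sequences $X^{(1)},\dots,X^{(S-1)}$ and $X^{(S)}+\eta Z^{(S)}$.

Let $\phi_s$ be the spectral density of the residual of $e^{(s)}$ after projection on the revealed sequences with indices $s,\dots,S$. Two-sided projections act frequency by frequency, so
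$$\phi_S=\frac{\eta^2}{\eta^2+\delta_S^2}\ge\frac12,\qquad\phi_s=\frac{|\chi|^2\phi_{s+1}}{1+|\chi|^2\phi_{s+1}}\ge\frac12|\chi|^2\phi_{s+1}\quad(1\le s<S).$$
The residual of $X^{(0)}$ after projection on all the two-sided sequences therefore has spectral density
$$|1-\lambda z|^2+\delta_0^2|\chi|^2\phi_1\ge|1-\lambda z|^2(1+y),\qquad y=\frac{2^{-S}|\chi|^{2S}}{L^2|1-\lambda z|^2}\le1.$$
The forecaster's error is that of predicting this residual from its own past. We have $\int\log|1-\lambda z|^2\dee\omega=0$ and $\log(1+y)\ge y/2$. By Lemma \ref{lem_ks} and \eqref{phase}, the error is at least
$$1+\frac1{4\pi}\int_{-\pi}^\pi y\dee\omega=1+\frac{2^{-S}}{4\pi L^2(1-\lambda^2)}\int_{-\pi}^{\pi}\sin^{4S}\vartheta\dee\vartheta\ge1+\frac1{CL}.$$
\done

\pf{Proposition \ref{prop_relay}}
We start from the noisy version of the series in Proposition \ref{prop_casc}. The correction that would undo the noise is a single random vector. We store it in the distant past of further series, whose cross-covariances are negligible at lags below $n^{1/(\tau+1)}$.

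\emph{Step 1: choice of scales.} Let $\bar\nu=\nu$ if $\tau\le3/2$, and $\bar\nu=\min\{\nu,3/(2\tau-3)\}$ otherwise. Then $\bar\nu>1$, and \eqref{nu} gives $(\tau+1)(1+\bar\nu)>(\tau-1)\nu$. Choose $\nu_0\in(1,\bar\nu)$ that satisfies the same inequality. Since $(\tau-2)\nu_0<1$, we can choose $\nu_1$ with
$$\max\Big\{\nu_0,\frac\nu{\tau+1}\Big\}<\nu_1<\min\Big\{\nu,\frac{1+\nu_0}{\tau-1}\Big\}.$$
Because $(\tau-2)\nu<1$, a fine enough subdivision $\nu_1<\nu_2<\dots<\nu_T=\nu$ satisfies
\begin{equation}\label{steps}
(\tau-1)\nu_l<1+\nu_{l-1}\quad(1\le l\le T),\qquad(\tau+1)\nu_1>\nu.
\end{equation}
Put $H=\lceil\log^2L\rceil$ and $N_0=L^{\nu_0}$. For $1\le l\le T$ put
$$N_l=\lceil L^{\nu_l}\rceil,\qquad I_l=\{j\in\mathbb Z:2HN_l\le j<(2H+1)N_l\},$$
and let $n=3HN_T$. We call a quantity negligible if it is $\bigO(L^{-q})$ for every $q$, uniformly in the lags involved. An example is $\ee^{-H/C}$.

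\emph{Step 2: the correction.} Take $X$, $G_j$ and $\eta$ from Proposition \ref{prop_casc}. Let $V=X+\eta Z'$, where $Z'$ is an independent standard Gaussian white noise. Then
\begin{equation}\label{V}
V[0]=\sum_{j=1}^nG_jV[j]+\xi_0+\varepsilon,\qquad\xi_0=-\eta\sum_{j=1}^nG_jZ'[j]+\sum_{j>n}G_jX[j],
\end{equation}
where $\varepsilon$ is independent of $\{X[j],Z'[j]:j\ge1\}$. The last sum in \eqref{V} has negligible variance. Write $\Sigma=\Cov(\xi_0)$ and $\Sigma_V=\Cov(\xi_0\mid V[1],\dots,V[n])\le\Sigma$. By Proposition \ref{prop_casc}(ii),
\begin{equation}\label{xi}
\|\Sigma\|\le\frac CL,\qquad\|\Cov(\xi_0,V[k])\|\le\frac C{LN_0}\ee^{-k/(CN_0)}+\text{negligible},\quad0\le k\le n.
\end{equation}
By \eqref{V}, $\tr\Sigma_V$ is the extra error incurred when $X[0]$ is predicted from $V[1],\dots,V[n]$ instead of its own infinite past. Proposition \ref{prop_casc}(iii) thus gives $\tr\Sigma_V\ge1/(CL)$.

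\emph{Step 3: storing the correction.} Let $\xi_1,\dots,\xi_{T-1}$ be new independent $N(0,\Sigma)$ vectors, and let $\xi_T=0$. Put $D_l=\xi_{l-1}-\xi_l$, so that $\sum_{l=1}^TD_l=\xi_0$. Define
$$c_l=\sum_{j,k\in I_l}\ee^{-|j-k|/N_l},\qquad\beta_l(j)=\frac1{c_l}\sum_{k\in I_l}\ee^{-|j-k|/N_l}.$$
Then $c_l\ge N_l^2/\ee$, $\sum_{j\in I_l}\beta_l(j)=1$, and
\begin{equation}\label{beta}
0\le\beta_l(j)\le\frac{\ee}{N_l}\exp\{-{\rm dist}(j,I_l)/N_l\}.
\end{equation}
Let $\widetilde W^1,\dots,\widetilde W^T$ be new independent Gaussian AR(1) series with autocovariances $c_l^{-1}\ee^{-|h|/N_l}\Cov(D_l)$. The sum $\sum_{k\in I_l}\widetilde W^l[k]$ has the law of $D_l$, and it is independent of the series
$$U^l[j]=\widetilde W^l[j]-\beta_l(j)\sum_{k\in I_l}\widetilde W^l[k].$$
Hence $W^l[j]=U^l[j]+\beta_l(j)D_l$ has the same stationary law as $\widetilde W^l$, and $\sum_{j\in I_l}W^l[j]=D_l$. We set $W^0=V$ and
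$$X^*[j]=(W^0[j],W^1[j],\dots,W^T[j]),\qquad0\le j\le n.$$
Its dimension is $m'=m(T+1)$.

\emph{Step 4: the best predictor.} By \eqref{V}, the best predictor of $V[0]$ from the past of $X^*$ is
$$\sum_{j=1}^nG_jV[j]+\sum_{l=1}^T\sum_{j\in I_l}W^l[j].$$
For $l\ge1$, the residual $W^l[0]-\ee^{-1/N_l}W^l[1]$ is independent of the past of $W^l$. Since $\beta_l(0)=\ee^{-1/N_l}\beta_l(1)$, it is a function of $U^l$ alone, so it is also uncorrelated with the other blocks. The best predictor of $W^l[0]$ is thus $\ee^{-1/N_l}W^l[1]$. All these coefficients are bounded, which verifies Definition \ref{def_reg}(i).

\emph{Step 5: covariances.} Let $\Gamma_{X^*}$ be block diagonal, with the autocovariances of $W^0,\dots,W^T$ as blocks. The block of $W^0$ has the required decay by Proposition \ref{prop_casc}(i). For $l\ge1$, the block of $W^l$ has norm at most
$$CL^{-1}N_l^{-2}\ee^{-|h|/N_l}\le CL^{-1}N_l^{\tau-2}(1+|h|)^{-\tau}\le C(1+|h|)^{-\tau},$$
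because $(\tau-2)\nu_l<1$.

Distinct blocks are correlated only if they are consecutive. The matrix $\Cov(W^l[j],W^{l-1}[k])$ equals $\beta_1(j)\Cov(\xi_0,V[k])$ for $l=1$, and $-\beta_l(j)\beta_{l-1}(k)\Sigma$ for $l\ge2$. By \eqref{xi} and \eqref{beta}, its norm is at most $C/(LN_{l-1}N_l)$, and it is negligible unless
$$HN_l\le j\le3HN_l\quad\text{and}\quad k\le3HN_{l-1}.$$
In this range the lag $h=j-k$ lies in $[N_l,3HN_l]$ for large $L$. The strict inequalities \eqref{steps} then give, for large $L$,
$$\frac C{LN_{l-1}N_l}\le(1+h)^{-\tau}\le\frac{1+h}n.$$
Negligible covariances satisfy both bounds at every lag up to $n$. This verifies Definition \ref{def_reg}(ii).

\emph{Step 6: the effect of noise.} Let $\epsilon^2=L^{-1-\nu}$. As before, we bound the loss for $V[0]$ from below by giving the forecaster extra information. We reveal $V[1],\dots,V[n]$, the vectors $D_1,\dots,D_{T-1}$ and all the series $U^l$ exactly. The only remaining informative observations are $\beta_T(j)\xi_{T-1}+\epsilon Z[j]$ for $1\le j\le n$. They reduce by sufficiency to $\xi_{T-1}+\zeta$, where $\zeta$ is an independent Gaussian vector. By \eqref{beta},
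$$\Cov(\zeta)=\frac{\epsilon^2}{\sum_{j=1}^n\beta_T(j)^2}\,I\ge\frac{\epsilon^2N_T}C\,I\ge\frac1{CL}\,I.$$
Thus, in addition to the past of $V$, the forecaster effectively observes
$$\xi_0-\xi_1,\quad\dots,\quad\xi_0-\xi_{T-1},\quad\xi_0+\zeta.$$
These are $T$ measurements of $\xi_0$ with independent Gaussian errors. By \eqref{xi}, each error has covariance at least $\Sigma_V/C_2$ for some constant $C_2$. Lowering all the error covariances to $\Sigma_V/C_2$ can only help the forecaster, and it makes the conditional covariance of $\xi_0$ equal to $\Sigma_V/(1+C_2T)$. By \eqref{V} and Step 4,
$$\Lambda_{X^*}(\epsilon)\ge\frac{\tr\Sigma_V}{1+C_2T}\ge\frac1{CL}.$$
\done

\section{Some auxiliary lemmas}
We record the known results used above. The first is Jaffard's lemma \cite{Jaf90} for matrices with operator entries; see \cite{Bas97} and \cite[Theorem II.12]{KB25}.

\begin{lemma}\label{lem_jaf}
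Let $\tau>1$, and let $M=(M_{jk})_{j,k\in\mathbb Z}$ be a matrix of operators on a Hilbert space $\mathbb H$ with $\|M_{jk}\|\le K(1+|j-k|)^{-\tau}$. Suppose that $M$ is invertible on $\ell^2(\mathbb Z;\mathbb H)$ with $\|M^{-1}\|\le K$. Then $\|(M^{-1})_{jk}\|\le C(K,\tau)(1+|j-k|)^{-\tau}$.
\end{lemma}

The cited theorem gives a constant that may depend on $M$. Uniformity follows by applying it to the entrywise direct sum of an arbitrary sequence of such matrices, which satisfies the same hypotheses.

\begin{lemma}[van der Corput; {\cite[Chapter VIII, Section 1.2]{Stein93}}]\label{lem_vdc}
Let $\psi$ be real and smooth on a bounded interval, with $|\psi''|\ge\mu>0$, and let $g$ be smooth there. Then, with an absolute constant $C$ and integrals over that interval,
$$\Big|\int g\,\ee^{\ii\psi}\Big|\le C\mu^{-1/2}\Big(\sup|g|+\int|g'|\Big).$$
\end{lemma}

\begin{lemma}[Kolmogorov--Szeg\H{o}; {\cite[Section 5.8]{BD91}}]\label{lem_ks}
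Let a scalar stationary series have spectral density $\phi$, normalized so that its variance is $\frac1{2\pi}\int_{-\pi}^\pi\phi$. Its mean squared linear prediction error from the infinite past is $\exp\{\frac1{2\pi}\int_{-\pi}^\pi\log\phi\}$.
\end{lemma}

\begin{thebibliography}{99}
\bibitem{Aue15} A. Aue, D. Dubart Norinho and S. H\"ormann. On the prediction of stationary functional time series. \emph{J. Amer. Statist. Assoc.}, 110:378--392, 2015.
\bibitem{Bas97} A. G. Baskakov. Estimates for the entries of inverse matrices and the spectral analysis of linear operators. \emph{Izv. Math.}, 61:1113--1135, 1997.
\bibitem{Bosq00} D. Bosq. \emph{Linear Processes in Function Spaces}. Springer, 2000.
\bibitem{BD91} P. J. Brockwell and R. A. Davis. \emph{Time Series: Theory and Methods}. Springer, second edition, 1991.
\bibitem{CDZ26} Y. Cui, H. Dette and Z. Zhou. Model specification test for stationary functional time series. arXiv:2609.27182, 2026.
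\bibitem{CZ23} Y. Cui and Z. Zhou. Optimal short-term forecast for locally stationary functional time series. arXiv:2307.09148, 2023.
\bibitem{CFKS87} H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon. \emph{Schr\"odinger Operators}. Springer, 1987.
\bibitem{DZ23} X. Ding and Z. Zhou. Autoregressive approximations to nonstationary time series with inference and applications. \emph{Ann. Statist.}, 51:1207--1231, 2023.
\bibitem{HU07} R. J. Hyndman and M. S. Ullah. Robust forecasting of mortality and fertility rates: a functional data approach. \emph{Comput. Statist. Data Anal.}, 51:4942--4956, 2007.
\bibitem{Jaf90} S. Jaffard. Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 7:461--476, 1990.
\bibitem{KO08} V. Kargin and A. Onatski. Curve forecasting by functional autoregression. \emph{J. Multivariate Anal.}, 99:2508--2526, 2008.
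\bibitem{KKW17} J. Klepsch, C. Kl\"uppelberg and T. Wei. Prediction of functional ARMA processes with an application to traffic data. \emph{Econom. Stat.}, 1:128--149, 2017.
\bibitem{KB25} L. K\"ohldorfer and P. Balazs. On the inverse-closedness of operator-valued matrices with polynomial off-diagonal decay. arXiv:2501.09603, 2025.
\bibitem{LW06} A. Lapidoth and L. Wang. On the low SNR capacity of peak-limited non-coherent fading channels with memory. arXiv:cs/0604031, 2006.
\bibitem{MR26} A. Mas and A. Roche. Minimax prediction in the functional autoregressive model. arXiv:2607.04823, 2026.
\bibitem{RS18} F. Roueff and A. Sanchez-Perez. Prediction of weakly locally stationary processes by auto-regression. arXiv:1602.01942, 2016.
\bibitem{Stein93} E. M. Stein. \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.
\bibitem{SZ17} O. Szehr and R. Zarouf. A constructive approach to Sch\"affer's conjecture. arXiv:1705.10704, 2017.
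\end{thebibliography}
\end{document}
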